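# One Decision at a Time: A Short Proof of Policy Improvement with Decomposed Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearly decomposed critics make multi-agent actor-critic methods scalable, but they cannot represent most joint action-value functions. The main theorem of Wang et al. (2021a) says that their method, DOP, improves the joint policy regardless. We give a short, self-contained proof of this theorem. The idea is to replace the new policy by the old one, a single decision of a single agent at a time. The return is affine in each decision, so the improvement is an exact telescoping sum. No rearrangement inequality, expansion of the joint policy, or Bellman recursion is needed. The proof covers infinite horizons and partial observability, uses a weaker ordering hypothesis, and controls a remainder that the original argument discards. It also gives strict improvement and an explicit step size.

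## 1 Introduction

Value decomposition is a standard tool in cooperative multi-agent reinforcement learning (Sunehag et al., 2018; Rashid et al., 2018). DOP (Wang et al., 2021a) applies it to policy gradients by training a critic that is a weighted sum of per-agent terms. Such a critic is biased. Its use is justified by the *stochastic DOP policy improvement theorem*, Proposition 1 of that paper: a small update that follows the order of the learned local values does not decrease the team return.

The original proof first establishes an order-preservation lemma for the critic and a rearrangement inequality. It then expands the product of the agents' policies to first order and unrolls the Bellman equation. Three issues arise along the way. (1) The ordering hypothesis is stronger than necessary and, as printed, mishandles ties. (2) The remainder of the expansion is dropped, although the leading term is only shown to be nonnegative. (3) The unrolling requires improvement at every history, which can fail for every positive step size.

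In this paper, we show that a shorter argument avoids all three. Moving probability from worse actions to better ones helps if only one decision changes. A simultaneous update is a sequence of such changes, and a small update barely alters the value of any action. Adding up the changes proves the theorem. All that we need from the critic is one derivative of its loss.

**Related works on policy improvement.** The closest earlier proof is the one in Appendix C of Wang et al. (2021a). Lou et al. (2024) give a version of the theorem for a topology-based extension of DOP. Our tools have clear precedents. Telescoping over time gives the performance difference lemma (Kakade & Langford, 2002; Ross et al., 2011), and telescoping over agents underlies sequential update methods (Bertsekas, 2019; Kuba et al., 2022). The least-squares additive critic was computed by Wang et al. (2021b). Our contribution is to arrange these ideas into a short and complete proof that assumes none of the cited results. Appendix C gives further comparisons.

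## 2 Background

We work in a Dec-POMDP with $n$ agents, a finite action set $A$, countably many observations, a discount factor $\gamma\in[0,1)$, and shared rewards with $|r_t|\le r_{\max}$, where $r_{\max}>0$. The objective is $J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t r_t$. Every return is bounded in absolute value by $M=r_{\max}/(1-\gamma)$.

Given the joint history $\tau$, the agents draw their actions independently from rules $\pi_i(\cdot|\tau)$. Decentralized policies, whose rules read only the local history $\tau_i$, are a special case. The law of the hidden state given $\tau$ does not depend on the policy, so the expected return from $\tau$ is defined for any way of continuing.

We write $\pi^o$ for the policy before the update, $\mathbb E^o$ for expectation under it, and $Q^o_{tot}$ for its joint action-value function. A history is *reachable* if it has positive probability under $\pi^o$. The true local value of agent $i$ is

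$$Q_i^o(\tau,a)=\mathbb E_{\mathbf a_{-i}\sim\pi^o_{-i}(\cdot|\tau)}\,Q^o_{tot}\big(\tau,(a,\mathbf a_{-i})\big).$$

Omitting the action, as in $Q_i^o(\tau)$, denotes the corresponding vector in $\mathbb R^A$.

**Policy Evaluation.** The DOP critic is

$$Q^\phi_{tot}(\tau,\mathbf a)=\sum_i k_i(\tau)\,Q_i^\phi(\tau,a_i)+b(\tau).$$

As in Wang et al. (2021a), the critic is tabular and evaluation is modelled by the squared error

$$L_\tau(\phi)=\mathbb E_{\mathbf a\sim\pi^o(\cdot|\tau)}\big(Q^o_{tot}(\tau,\mathbf a)-Q^\phi_{tot}(\tau,\mathbf a)\big)^2. \tag{1}$$

**Policy Update.** The updated policy is

$$\pi_i(a|\tau)=\pi_i^o(a|\tau)+\delta\,\beta_i(\tau,a), \tag{2}$$

where the right side is a policy for all $\delta$ in some interval $[0,\delta_1]$, $\delta_1>0$. It follows that $\sum_a\beta_i(\tau,a)=0$ and that $B=\sup_{i,\tau}\|\beta_i(\tau)\|_1\le 2/\delta_1$ is finite.

We make two assumptions, for every agent and every reachable history.

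- **(A1)** Evaluation has converged: $L_\tau$ is stationary in the entries $Q_i^\phi(\tau,a)$, as it is at any local minimum, and $k_i(\tau)>0$.
- **(A2)** If $\pi_i^o(a|\tau)=0$, then $\beta_i(\tau,a)=0$.

Neither goes beyond the original proof. That proof takes a local minimum with $k_i>0$ and divides by every $\pi_i^o(a|\tau)$, so it uses full support, which implies (A2). Sec. 5.2 shows that neither $k_i>0$ nor (A2) can be removed.

## 3 Analysis

This section examines the three issues listed in the introduction.

### 3.1 The Ordering Hypothesis

The original theorem assumes the MONOTONE condition

$$Q_i^\phi(\tau,a)>Q_i^\phi(\tau,a')\iff\beta_i(\tau,a)\ge\beta_i(\tau,a').$$

This cannot hold for $a=a'$. It must be read either for distinct actions only, or with $\ge$ on both sides, which is the form checked at the end of the original proof. Both readings imply

$$\beta_i(\tau,a)>0>\beta_i(\tau,a')\ \Longrightarrow\ Q_i^\phi(\tau,a)>Q_i^\phi(\tau,a'). \tag{SIGN}$$

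In words, the critic prefers each action that gains probability to each action that loses it. We assume only SIGN, so our result covers both readings.

### 3.2 The Discarded Remainder

Expanding $\prod_i(\pi_i^o+\delta\beta_i)$ produces cross terms between agents. The original proof shows that the linear term is nonnegative and omits the rest. This is insufficient, since a zero linear term can come with a negative quadratic one (Sec. 5.1). We instead bound the error by a quantity that vanishes whenever the first-order gain does.

### 3.3 Improvement at Every History

The original proof deduces $J(\pi)\ge J(\pi^o)$ from $V^\pi(\tau)\ge V^{\pi^o}(\tau)$ for all $\tau$, where $V$ is the expected return from a history. There are infinitely many histories, and their action gaps may tend to zero. Even under MONOTONE, there may be no positive step size that improves all of them (Sec. 5.1). We therefore work with $J$ directly.

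## 4 Policy Improvement One Decision at a Time

### 4.1 Stochastic DOP Policy Improvement Theorem

Although the critic may fit joint values badly, each local table is exact up to a positive scale and a shift.

**Fact 1.** *Under (A1), for each agent $i$ and reachable $\tau$ there is a number $c_i(\tau)$ such that*

$$Q_i^o(\tau,a)=k_i(\tau)\,Q_i^\phi(\tau,a)+c_i(\tau)\qquad\text{whenever }\pi_i^o(a|\tau)>0.$$

An update that satisfies SIGN therefore moves probability to actions that are truly better. This leads to the theorem.

**Proposition 1** (Stochastic DOP policy improvement theorem). *Let $\pi^o$ be updated to $\pi$ as in Eq. 2. Assume (A1), (A2), and SIGN at all reachable histories; in particular, MONOTONE suffices in place of SIGN. Then*

$$J(\pi)\ge J(\pi^o)$$

*for all sufficiently small $\delta>0$. The inequality is strict unless $\beta$ vanishes at every reachable history.*

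Appendix A contains both proofs in full. Fact 1 takes one line and replaces the order-preservation lemma. A comparison of two averages replaces the rearrangement inequality. One telescoping sum replaces both the product expansion and the Bellman unrolling, and the same sum bounds its own error.

### 4.2 Step Sizes and Gradient Updates

Two consequences come from the same estimate. Neither is needed for Proposition 1. The first recovers improvement at every reachable history when action gaps are bounded below.

**Corollary 1.** *In Proposition 1, suppose that every positive difference $Q_i^o(\tau,a)-Q_i^o(\tau,a')$ at a reachable history is at least $\Delta>0$. Then $V^\pi(\tau)\ge V^{\pi^o}(\tau)$ at every reachable $\tau$, provided that*

$$\sup_{i,\tau}\|\pi_i(\cdot|\tau)-\pi_i^o(\cdot|\tau)\|_1\le\frac{(1-\gamma)^2\Delta}{2n\,r_{\max}}.$$

Such a $\Delta$ always exists for finite tables. The threshold does not depend on $\beta$, so the direction may also vary with $\delta$.

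The second consequence concerns the DOP gradient itself. With histories weighted by discounted visitation, it is

$$g=\mathbb E^o\sum_{t,i}\gamma^t\,\mathbb E_{a\sim\pi_i^o(\cdot|\tau_t)}\Big[k_i(\tau_t)\,Q_i^\phi(\tau_t,a)\,\nabla_\theta\log\pi_i(a|\tau_t;\theta^o)\Big]. \tag{3}$$

Here $\theta^o$ is the parameter of $\pi^o$, and $\theta-\theta^o$ ranges over $\mathbb R^d$ or, for infinite tables, a Hilbert space of square-summable tables. The parameterization satisfies $\sum_a\pi_i(a|\tau;\theta)=1$.

**Corollary 2.** *Assume (A1) and that $\pi^o$ has full support. Suppose that the functions $\pi_i(a|\tau;\theta)$ are differentiable near $\theta^o$ with uniformly bounded gradients, and that $\theta^o+\delta g$ defines a policy $\pi$ for small $\delta>0$. Then $J(\pi)\ge J(\pi^o)$ for all sufficiently small $\delta>0$, strictly if $g\ne0$. No ordering hypothesis is required.*

Both corollaries are proved in Appendix B.

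## 5 Didactic Examples

We use small games to answer three questions. (1) Is a nonnegative first-order term enough? (2) Does a small update improve every history? (3) Are the positivity assumptions needed? The first two are treated in Sec. 5.1 and the third in Sec. 5.2.

### 5.1 The Remainder and Long Histories

Two agents repeatedly choose from $\{0,1\}$. They receive $1$ when their actions differ and $0$ otherwise. Under $\pi^o$, each plays action $1$ at time $t$ with probability $\frac12-\eta_t$. The update adds $\delta$ to this probability. Then

$$Q_i^o(\tau_t,1)-Q_i^o(\tau_t,0)=2\eta_t,\qquad \mathbb E_\pi r_t-\mathbb E^o r_t=4\delta\eta_t-2\delta^2 .$$

If $\eta_t=0$ for all $t$, the first-order term is zero and $J$ falls by $2\delta^2/(1-\gamma)$. The strict inequality in SIGN is what excludes this update.

If $\eta_t=2^{-t-2}$, Fact 1 shows that MONOTONE holds in both readings. Yet for any $\delta>0$, the expected reward falls at all sufficiently late times. Hence $V^\pi(\tau)<V^{\pi^o}(\tau)$ at every sufficiently long history. The objective still improves for small $\delta$, as Proposition 1 asserts:

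$$J(\pi)-J(\pi^o)=\frac{\delta}{1-\gamma/2}-\frac{2\delta^2}{1-\gamma}.$$

### 5.2 The Positivity Assumptions

In the game above with $\eta_t=0$, the best additive critic is constant. It is attained with $k_1=k_2=0$ and arbitrary local tables. Choosing $Q_i^\phi(\tau,a)=a$ makes the harmful update satisfy MONOTONE. Thus $k_i>0$ is needed.

For (A2), take one agent, $\gamma=0$, two actions with rewards $(1,0)$, and $\pi^o=(1,0)$. The table $Q^\phi=(1,2)$ with $k=1$ and $b=0$ has zero loss. The direction $\beta=(-1,1)$ satisfies MONOTONE and lowers $J$ by $\delta$.

## 6 Closing Remarks

The DOP policy improvement theorem follows from one derivative of the critic loss and one telescoping sum. The sum is exact, so the argument also controls the interaction between agents and gives a step size. Like the original theorem, the result concerns a single update after exact least-squares evaluation. It does not address sampling error or incomplete critic training.

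## Appendix A. Proof of the policy improvement theorem

**Fact 1 (restated).** *Under (A1), $Q_i^o(\tau,a)=k_i(\tau)Q_i^\phi(\tau,a)+c_i(\tau)$ whenever $\tau$ is reachable and $\pi_i^o(a|\tau)>0$.*

*Proof.* Put $c_i(\tau)=b(\tau)+\sum_{j\ne i}k_j(\tau)\,\mathbb E_{a_j\sim\pi_j^o(\cdot|\tau)}Q_j^\phi(\tau,a_j)$. Since the agents act independently, differentiating Eq. 1 gives

$$0=\frac{\partial L_\tau}{\partial Q_i^\phi(\tau,a)}=-2\,k_i(\tau)\,\pi_i^o(a|\tau)\,\big[Q_i^o(\tau,a)-k_i(\tau)Q_i^\phi(\tau,a)-c_i(\tau)\big].\qquad\blacksquare$$

**Proposition 1 (restated).** *Under (A1), (A2), and SIGN, $J(\pi)\ge J(\pi^o)$ for all sufficiently small $\delta>0$, strictly unless $\beta$ vanishes at every reachable history.*

*Proof.* Call agent $i$'s choice at time $t$ the *decision* $(t,i)$, and order decisions first by time and then by agent. Let $H_{t,i}$ be the policy that uses $\pi^o$ for the decisions before $(t,i)$ and $\pi$ for all the others. Then $H_{0,1}=\pi$, and $|J(H_{t,i})-J(\pi^o)|\le2\gamma^tM\to0$.

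The policy $H_{t,i}$ and its successor differ only in decision $(t,i)$, where their rules differ by $\delta\beta_i$. Under both, the process before time $t$ follows $\pi^o$. Both have the same expected return from $\tau_t$ given that agent $i$ plays $a$ there; call it $q_i(\tau_t,a)$. Their objectives therefore differ by $\delta\gamma^t\,\mathbb E^o\langle\beta_i(\tau_t),q_i(\tau_t)\rangle$. Summing over all decisions,

$$J(\pi)-J(\pi^o)=\delta\;\mathbb E^o\sum_{t,i}\gamma^t\,\langle\beta_i(\tau_t),q_i(\tau_t)\rangle. \tag{4}$$

Since $|q_i|\le M$, the right side has absolute value at most $C\delta$, where $C=nBM/(1-\gamma)$. The derivation of this bound applies, from any starting history, to any two policies whose corresponding rules are within $\delta B$ in $\ell_1$. Now $q_i(\tau,a)$ and $Q_i^o(\tau,a)$ are the expected returns from $\tau$ of two such policies, both with agent $i$'s first action fixed to $a$. Hence $|q_i(\tau,a)-Q_i^o(\tau,a)|\le C\delta$, and Eq. 4 gives

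$$J(\pi)-J(\pi^o)\ \ge\ \delta\,(G-C\delta W), \tag{5}$$

where

$$G=\mathbb E^o\sum_{t,i}\gamma^t\langle\beta_i(\tau_t),Q_i^o(\tau_t)\rangle,\qquad W=\mathbb E^o\sum_{t,i}\gamma^t\|\beta_i(\tau_t)\|_1\le\frac{nB}{1-\gamma}.$$

Let $\tau$ be reachable and $\beta_i(\tau)\ne0$. The positive and negative parts of $\beta_i(\tau)$ have equal mass. Let $\bar Q_+$ and $\bar Q_-$ be the averages of $Q_i^o(\tau)$ weighted by these two parts. By (A2), Fact 1 applies to every action in either part, so SIGN and $k_i(\tau)>0$ give $\bar Q_+>\bar Q_-$. Thus

$$\langle\beta_i(\tau),Q_i^o(\tau)\rangle=\tfrac12\|\beta_i(\tau)\|_1\,(\bar Q_+-\bar Q_-)>0. \tag{6}$$

If $\beta$ vanishes at every reachable history, Eq. 4 gives $J(\pi)=J(\pi^o)$. Otherwise $G>0$ by Eq. 6, and Eq. 5 gives $J(\pi)>J(\pi^o)$ for $0<\delta<\min\{\delta_1,\,G/(CW)\}$. $\blacksquare$

**Remark.** The policies $H_{t,i}$ appear only in the analysis; the agents update simultaneously. Putting the old decisions first makes every expectation in Eq. 4 an expectation under $\pi^o$. This is why no change in the distribution of histories has to be estimated.

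## Appendix B. Mathematical details for step sizes and gradient updates

### B.1 Proof of Corollary 1

The gap assumption gives $\bar Q_+-\bar Q_-\ge\Delta$ in Eq. 6, so $G\ge\Delta W/2$. The assumed bound on the update is a bound on $\delta B$, and it says that

$$C\delta=\frac{n\,r_{\max}\,\delta B}{(1-\gamma)^2}\le\frac\Delta2 .$$

The right side of Eq. 5 is therefore nonnegative. The same argument applies to the process started at any reachable $\tau$, because every history that $\pi^o$ reaches from $\tau$ is reachable. $\blacksquare$

### B.2 Proof of Corollary 2

If $g=0$, the policy does not change, so suppose $g\ne0$. By Fact 1 and $\sum_a\nabla_\theta\pi_i(a|\tau;\theta^o)=0$, Eq. 3 becomes

$$g=\mathbb E^o\sum_{t,i}\gamma^t\sum_a Q_i^o(\tau_t,a)\,\nabla_\theta\pi_i(a|\tau_t;\theta^o).$$

The derivation of Eq. 5 did not use SIGN and treated each $\delta$ separately. We may thus apply it to

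$$\beta_i(\tau,a)=\frac{\pi_i(a|\tau;\theta^o+\delta g)-\pi_i^o(a|\tau)}{\delta}.$$

By the mean value theorem, these quotients are uniformly bounded for small $\delta$, so $C$ and $W$ stay bounded. They converge to $\langle g,\nabla_\theta\pi_i(a|\tau;\theta^o)\rangle$ as $\delta\to0$, so dominated convergence gives $G\to\|g\|^2>0$. The right side of Eq. 5 is therefore positive for small $\delta$. $\blacksquare$

## Appendix C. Related works

Fact 1 is the classical projection onto sums of functions of independent variables (Hájek, 1968). Wang et al. (2021b) derive its closed form for linear value factorization and interpret it as counterfactual credit assignment. Corollary 2 is an instance of the compatible function approximation principle of Sutton et al. (2000). It is also close to the result of Lyu et al. (2021) that joint and marginal critics give the same expected gradient. Eq. 6 plays the role of the positive correlation condition for dynamics in potential games (Sandholm, 2001).

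Eq. 4 is a per-decision form of the performance difference lemma (Kakade & Langford, 2002). Switching between two policies at successive timesteps is the device used by Ross et al. (2011), and unfolding a joint action into successive choices appears in Bertsekas (2019). Kuba et al. (2022) prove monotonic improvement for sequential updates with exact advantages, by combining an advantage decomposition with the trust region bound of Schulman et al. (2015). That bound, or the policy gradient theorem, could also supply a first-order estimate of $J$. Either would bring in a separate theorem, whereas Eq. 5 follows directly from the definition of the return.
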